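# Steering Nonlinear Control Systems by Stealthy False Data Injection: An Exact Small-Noise Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealthy sensor attacks are known to drive unstable plants away from their operating point. We ask when such an attack can also dictate where the plant goes. We consider twice differentiable plants and controllers with nondegenerate Gaussian noise of small amplitude $\sigma$. The attacker knows the model, overwrites all sensors, and observes the state either exactly or through noise. The target is a bounded, hyperbolic, transversal trajectory of the unforced plant that leaves a hyperbolic operating point. The horizon is much longer than $\log(1/\sigma)$ and at most $\sigma^{-\nu}$, with $\nu<2$. We prove that, as $\sigma\to0$, the target can be imposed stealthily if and only if one Gramian dominates another along it. The first measures the randomness of the attack-free control input, and the second measures the disturbance that the attacker cannot predict. When the condition holds, the plant follows the target within $\sigma\log(1/\sigma)$ with probability tending to one, while the reported data have exactly the attack-free law for all time. At a hyperbolic equilibrium with simple unstable eigenvalues, the condition is positivity of a Pick matrix. For a chaotic example we compute the exact sensor noise level from which an attacker who sees the state can dictate every itinerary.

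## I. Introduction

Control systems act on the data they receive, so an attacker who forges those data gains indirect access to the actuators. GPS spoofing experiments show that this access can be used to capture a vehicle and steer it [1]. A vulnerability analysis should therefore determine which behaviors an undetected attacker can choose.

For linear time-invariant (LTI) plants, open-loop instability permits unbounded attacks against residual-based intrusion detectors (IDs) [2]. Attacks that preserve the law of the residuals, or keep its Kullback–Leibler (KL) divergence rate small, are optimized in [3], [4]. Attacks with control objectives are designed in [5], [6]. These results concern linear dynamics.

Beyond this setting, the covert attacks of [7] need access to the actuators, and [8] studies undetectable spoofing of deterministic robot models. In [9], [10], the attacker steers a stochastic system by altering its disturbance, and pays for the steering in detectability.

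The closest work is that of Khazraei and Pajic [11], [12]. They require stealthiness against every ID, uniformly in time. They show that an attacker who knows the state can cause an arbitrarily large deviation if the closed loop is incrementally exponentially stable and the plant is incrementally unstable. For an attacker with noisy state estimates, [12] gives a stealthiness bound that grows with time. In its drone simulations, the initial perturbation selects the direction of the deviation. However, instability amplifies noise as well as this perturbation. To keep a plant on an unstable trajectory, the attacker must stabilize it by feedback, using data whose law he may not change. To our knowledge, no earlier work determines when this is possible.

### A. Paper Contribution and Organization

We answer this question for small Gaussian noise, when all sensors are compromised and the attacker knows the model.

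First, Theorem 1 gives a necessary and sufficient condition for imposing a hyperbolic, transversal trajectory, over horizons between logarithmic and almost quadratic in $1/\sigma$. It covers both levels of state knowledge considered in [12], and it has no undecided boundary case. The successful attack is strictly stealthy at both levels. Thus, in this setting, the attacker's knowledge limits where he can take the plant, but not how well he can hide.

Second, Theorem 2 treats a hyperbolic equilibrium at which the condition fails. The probability of holding the plant close to it throughout a given interval, of length a large multiple of $\log(1/\sigma)$, is then essentially at most the advantage of the best ID.

Several ideas come from elsewhere. Steering unstable dynamics with tiny inputs is the principle of chaos control and targeting [13], [14]. Stabilizing an unstable recursion with a signal that looks white is familiar from posterior matching [15]. Inequalities between tail Gramians govern interpolation by causal contractions [16], [17]. Our Lemma 3 is a variant of the causal maximal coupling in [18].

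Section II contains preliminaries. Sections III and IV give the model and the attack objective. Section V proves the main theorem, and Section VI treats equilibria. Section VII presents a case study, and Section VIII concludes.

*Notation.* We write $\ell=\log(1/\sigma)$, $|\cdot|$ for the Euclidean norm, TV for total variation distance, and $\Omega^\dagger$ for the pseudoinverse. A sequence is *white* if it is i.i.d. $\mathcal N(0,I)$. Constants $\kappa$ and $\lambda\in(0,1)$ may change between lines and never depend on $\sigma$ or on the attack. We write $\kappa_m$ when a constant also depends on a parameter $m$.

## II. Preliminaries

Let $(A_t)$ be a bounded sequence of invertible matrices, with transition matrices $\Phi(k,t)$.

**Definition 1.** The sequence has an *exponential dichotomy* on an interval of integers if there are projections $E_t$ with $E_{t+1}A_t=A_tE_t$ such that, for all $k\ge t$ in the interval,
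$$\|\Phi(k,t)E_t\|+\|\Phi(t,k)(I-E_k)\|\le\kappa\lambda^{k-t}.$$

An *adjoint solution* is a sequence with $p_t=A_t^Tp_{t+1}$. If $X_{t+1}=A_tX_t+e_t$, then
$$p_k^TX_k=p_t^TX_t+\sum_{j=t}^{k-1}p_{j+1}^Te_j. \tag{1}$$
Let $\mathcal P$ be the space of adjoint solutions that tend to zero as $t\to+\infty$. Under a dichotomy on $\mathbb Z_{\ge0}$, these are exactly the solutions with $E_t^Tp_t=0$. They measure the unstable components of $X_t$.

**Lemma 1.** Let $\mathbb P_1,\mathbb P_2$ be the laws of two finite sequences generated step by step. Suppose that at each step $j$ the two conditional laws either coincide, or are Gaussian with a common covariance $\succeq\kappa^{-1}I$ and means differing by $R_j$. Let $\mathcal G$ be the event that a given stopping rule never fires, and put
$$\chi=\mathbb E_1\sum_j|R_j|^2\,\mathbf 1\{\text{the rule has not fired before step }j\}.$$
Then $|\mathbb P_1(H)-\mathbb P_2(H)|\le\sqrt{\kappa\chi}$ for all events $H\subset\mathcal G$. Moreover, $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\mathbb P_1(\mathcal G^c)+\sqrt{\kappa\chi}$.

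*Proof.* Let $\mathbb P_3$ use the conditional laws of $\mathbb P_2$ until the rule fires, and those of $\mathbb P_1$ afterwards. It agrees with $\mathbb P_2$ on subsets of $\mathcal G$. The chain rule gives $KL(\mathbb P_1\|\mathbb P_3)\le\kappa\chi/2$, and Pinsker's inequality gives the first claim. For the second, split any event along $\mathcal G$. ∎

## III. System and Attack Model

*1) Plant.* The plant is
$$x_{t+1}=f(x_t,u_t)+\sigma w_t,\qquad y_t=h(x_t)+\sigma v_t. \tag{2}$$
The noises are independent i.i.d. centered Gaussian sequences with covariances $R_w,R_v\succ0$.

*2) Control unit.* The controller receives the *record* $z_t$, which equals $y_t$ when there is no attack, and computes
$$c_t=f_c(c_{t-1},z_t),\qquad u_t=h_c(c_t,z_t). \tag{3}$$

*3) Attack model.* The attacker knows (2), (3) and the noise laws. He chooses $z_t$ as a measurable function of a private random seed and of his observations up to time $t$. There are two kinds of observation.

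- **Attack model I:** $o_t=(y_t,x_t)$.
- **Attack model II:** $o_t=(y_t,\ h'(x_t)+\sigma v'_t)$, where $v'$ is independent i.i.d. nondegenerate centered Gaussian noise. The choice $h'=0$ describes an attacker who has only the plant's own sensors.

We write $g=(h,\mathrm{id})$ in model I and $g=(h,h')$ in model II. Let $A=\partial_xf(0,0)$, $B=\partial_uf(0,0)$ and $C=Dh(0)$.

**Assumption 1.** The maps $f,h,h',f_c,h_c$ are $C^2$ and vanish at the origin. The linearization of the attack-free closed loop at the origin is exponentially stable. The matrix $A$ is invertible and has no eigenvalue of modulus one.

In particular, $(A,C)$ is detectable. Let $\Pi$ be the steady-state prediction covariance of the Kalman filter for $(A,C,R_w,R_v)$. Put $S=C\Pi C^T+R_v$ and $L=A\Pi C^TS^{-1/2}$.

The system starts at time $-N$, with zero controller state and with $x_{-N}\sim\mathcal N(0,\sigma^2\Pi)$ independent of the noises and the seed. Throughout, $N=N(\sigma)$ satisfies
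$$N/\ell\to\infty,\qquad N\le\sigma^{-\nu}\ \text{ for some fixed }\nu<2. \tag{4}$$

*4) Intrusion detector.* An ID is any test applied to $z_{-N},\dots,z_t$. To describe the record, define the residuals
$$\xi_t=\sigma^{-1}S^{-1/2}(z_t-C\bar x_t),\qquad \bar x_{t+1}=A\bar x_t+Bu_t+\sigma L\xi_t,\qquad \bar x_{-N}=0. \tag{5}$$
Equations (3) and (5) define a causal bijection between $z$ and $\xi$, so the attacker may choose $\xi_t$ instead of $z_t$. Linearizing the resulting map from $\xi$ to $u/\sigma$ gives
$$U_t=\sum_{j\ge0}K_j\xi_{t-j},\qquad \xi_t:=0\ \text{ for }t<-N.$$
The state matrix of this map is that of the linearized closed loop, so $\|K_j\|\le\kappa\lambda^j$. The next lemma is proved in the Appendix.

**Lemma 2.** (i) For every $\kappa_0$ there is $\kappa$ such that the following holds for small $\sigma$. If $|\xi_j|\le\kappa_0\sqrt\ell$ for all $j\le t$, then $|u_t|\le\kappa\sigma\sqrt\ell$ and $|u_t-\sigma U_t|\le\kappa\sigma^2\ell$.

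(ii) Without attack, the TV distance between $(\xi_t)_{|t|\le N}$ and a white sequence tends to zero as $\sigma\to0$.

## IV. Formalizing Stealthiness and Attack Objectives

Let $\mathbf P_t$ and $\mathbf Q_t$ be the laws of the record up to time $t$, without and with the attack. The largest possible difference between an ID's detection and false alarm probabilities is $\mathrm{TV}(\mathbf Q_t,\mathbf P_t)$. The notions of [12] therefore take the following form.

**Definition 2.** An attack is *$\epsilon$-stealthy* if $\mathrm{TV}(\mathbf Q_t,\mathbf P_t)\le\epsilon$ for all $t$. It is *strictly stealthy* if $\mathbf Q_t=\mathbf P_t$ for all $t$.

**Lemma 3.** Suppose an attack satisfies $\mathrm{TV}(\mathbf Q_N,\mathbf P_N)\le\epsilon$, where $0<\epsilon\le1$. Then some strictly stealthy attack, in the same attack model, coincides with it up to time $N$ with probability at least $1-3\sqrt\epsilon$.

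*Proof.* Let $\varrho_t=d\mathbf Q_t/d\mathbf P_t$, with the value $\infty$ on a $\mathbf P_t$-null set carrying the singular part. Put $\varrho^*_t=\max(1,\max_{k\le t}\varrho_k)$. The attacker draws $\omega$ uniformly from $(0,1)$. He is *active* at time $t\le N$ if $\omega\varrho_t^*\le1$, where $\varrho^*_t$ is evaluated on the values proposed by the original attack. While active, he sends these values.

The law of the record up to time $t$, restricted to the active event, is $\mu_t=\mathbf Q_t/\varrho_t^*\le\mathbf P_t$. Suppose inductively that the record up to time $t-1$ has law $\mathbf P_{t-1}$. Then the marginal of $\mathbf P_t-\mu_t$ on those coordinates is their law restricted to the event of being inactive at $t$. On this event the attacker draws $z_t$ from the conditional law of $\mathbf P_t-\mu_t$ given the earlier record. The record up to $t$ then has law $\mathbf P_t$. After time $N$ he draws from the attack-free conditional laws.

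Let $H=\{\varrho^*_N>1+\sqrt\epsilon\}$. Splitting $H$ by the first passage time gives $\mathbf Q_N(H)\ge(1+\sqrt\epsilon)\mathbf P_N(H)$. Hence $\mathbf Q_N(H)\le\sqrt\epsilon+\epsilon$. Outside $H$, the attacker becomes inactive with probability at most $\sqrt\epsilon$. ∎

### Formalizing the Attack Goal

**Definition 3.** A sequence $(r_t)_{t\in\mathbb Z}$ is *enforceable* if there are $\epsilon_\sigma$-stealthy attacks, with $\epsilon_\sigma\to0$, under which $\max_{|t|\le N}|x_t-r_t|\to0$ in probability as $\sigma\to0$.

By Lemma 2, $u_t\to0$ in probability under such attacks. An enforceable sequence must therefore solve $r_{t+1}=f(r_t,0)$. Along such a solution, put
$$A_t=\partial_xf(r_t,0),\qquad B_t=\partial_uf(r_t,0),\qquad G_t=Dg(r_t).$$

**Definition 4.** A *regular target* is a bounded solution of $r_{t+1}=f(r_t,0)$ such that:

1. $r_t\to0$ as $t\to-\infty$;
2. the $A_t$ are invertible and have an exponential dichotomy on $\mathbb Z_{\ge0}$ (hyperbolicity);
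3. no nonzero adjoint solution is bounded on $\mathbb Z$ (transversality).

Provided the $A_t$ are invertible, this includes all transversal connections from the operating point to hyperbolic equilibria or periodic orbits. It also includes all orbits that leave the operating point inside a hyperbolic set, such as a horseshoe.

## V. Vulnerability of Nonlinear Systems to Stealthy Steering

### A. The Steering Condition

Consider the attacker's Riccati recursion along $r$:
$$\Sigma_{t+1}=A_t\Sigma_t^+A_t^T+R_w. \tag{6}$$
In model I, $\Sigma_t^+=0$. In model II,
$$\Sigma_t^+=\Sigma_t-\Sigma_tG_t^T(G_t\Sigma_tG_t^T+R_o)^{-1}G_t\Sigma_t,$$
where $R_o$ is the covariance of $(v,v')$. Let $\Sigma_t^{(s)}$ be the solution started from zero at time $s$. It increases as $s$ decreases. From now on, $\Sigma_t$ denotes its limit as $s\to-\infty$. In model I, simply $\Sigma_t=R_w$.

For $p\in\mathcal P$, define
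$$\Gamma^u_t(p)=\sum_{k\ge t}\Big|\sum_{j\ge0}K_j^TB_{k+j}^Tp_{k+j+1}\Big|^2,\qquad
\Gamma^w_t(p)=p_t^T\Sigma_tp_t+\sum_{k>t}p_k^TR_wp_k .$$

These forms have a direct meaning. By (1), keeping the linearized deviation $X$ from $r$ bounded requires
$$\sum_{k\ge t}p_{k+1}^TB_kU_k=-p_t^TX_t-\sum_{k\ge t}p_{k+1}^Tw_k .$$
For white $\xi$, the left side has variance $\Gamma^u_t(p)$ given the past record. The right side has variance $\Gamma^w_t(p)$ given the attacker's past observations.

**Theorem 1.** Suppose Assumption 1 and (4) hold, and let $r$ be a regular target. In either attack model, the following are equivalent.

(a) $\Gamma^u_t(p)\ge\Gamma^w_t(p)$ for all $t\in\mathbb Z$ and all $p\in\mathcal P$.

(b) There are strictly stealthy attacks under which $\mathbb P(\max_{|t|\le N}|x_t-r_t|\le\sigma\ell)\to1$ as $\sigma\to0$.

(c) $r$ is enforceable.

If (a) fails, there are $\delta,c>0$ such that, for small $\sigma$ and every $\epsilon\ge0$, every $\epsilon$-stealthy attack satisfies
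$$\mathbb P\Big(\max_{|t|\le N}|x_t-r_t|\le\delta\Big)\le1-c+\epsilon. \tag{7}$$

Clearly (b) implies (c), and (7) shows that (c) implies (a). We prove that (a) implies (b), and then prove (7). We use the following lemma, proved in the Appendix. In it, $\Sigma^0$ is the steady-state solution of (6) for the coefficients at the origin.

**Lemma 4.** Let $r$ be a regular target. Then $r_t\to0$ exponentially as $t\to-\infty$, and the following hold.

(i) $|p_k|\le\kappa\lambda^{k-t}|p_t|$ for all $p\in\mathcal P$ and all integers $k\ge t$.

(ii) Let the columns of $(P_k)$ be a basis of $\mathcal P$ that is orthonormal at time $-m$. There is a solution of $P^0_k=A^TP^0_{k+1}$ with $\|P_k^0\|\le\kappa\lambda^{k+m}$ for $k\ge-m$, such that $\sum_{k\ge-m}\|P_k-P_k^0\|\to0$ as $m\to\infty$.

(iii) Every $\Sigma_t$ is finite, and $\Sigma_t\to\Sigma^0$ as $t\to-\infty$.

### B. Construction of the Attack

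*Proof that (a) implies (b).* Fix a large $m$ and put $\tau=-m$. We write $o_m(1)$ for a quantity that tends to zero when first $\sigma\to0$ and then $m\to\infty$. Define
$$X_t=(x_t-r_t)/\sigma,\qquad O_t=(o_t-g(r_t))/\sigma .$$
The attacker will compute $\xi_t$ linearly from $O_{\le t}$ and private Gaussian variables.

We first analyze this policy on a linear model $\mathsf L$. In it, $X_{-N}\sim\mathcal N(0,\Pi)$,
$$X_{t+1}=A_tX_t+B_tU_t+w_t,$$
and $O_t$ equals $G_tX_t$ plus the observation noise. For $t<\tau$, the matrices $A_t,B_t,G_t$ in $\mathsf L$ are replaced by their values at the origin.

*Step 1: Departure.* For $t<\tau$, let $Y_t$ be the first block of $O_t$. The attacker uses
$$\xi_t=S^{-1/2}(Y_t-C\bar X_t),\qquad \bar X_{t+1}=A\bar X_t+BU_t+L\xi_t,\qquad\bar X_{-N}=0.$$
In $\mathsf L$, this is the attack-free linearized loop. Hence $\xi_{<\tau}$ is white, $X_t$ and $U_t$ have bounded variances, and $X_\tau\sim\mathcal N(\bar X_\tau,\Pi)$ given $\xi_{<\tau}$.

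The attacker also runs the Kalman filter on $O$. Given $O_{<\tau}$, we have $X_\tau\sim\mathcal N(\tilde X,\tilde\Sigma)$, where $\tilde\Sigma\to\Sigma^0$ as $\sigma\to0$. Since $\xi_{<\tau}$ is a function of $O_{<\tau}$, the vector $\tilde X-\bar X_\tau$ is $\mathcal N(0,\Pi-\tilde\Sigma)$ and is independent of $\xi_{<\tau}$.

*Step 2: Handover.* Take $P_k$ and $P^0_k$ from Lemma 4, and regard $\Gamma_t^u,\Gamma_t^w$ as matrices in the basis $P$. By (a),
$$\Delta_t:=\Gamma^u_t-\Gamma^w_t\succeq0.$$
Put
$$b_t=\sum_{j\ge0}P_{t+j+1}^TB_{t+j}K_j,\qquad \Theta_t=\sum_{i<t}\sum_{k\ge t}P_{k+1}^TB_kK_{k-i}\,\xi_i .$$
A superscript $0$ denotes the same objects formed with $P^0$, $B$ and $\Sigma^0$.

If the attack-free linearized loop were continued forever, (1) would give
$$(P^0_\tau)^TX_\tau+\sum_{k\ge\tau}(P^0_{k+1})^Tw_k=-\Theta^0_\tau-\sum_{k\ge\tau}b^0_k\xi_k .$$
Taking the conditional mean and covariance given $\xi_{<\tau}$, we obtain
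$$\Theta_\tau^0=-(P^0_\tau)^T\bar X_\tau,\qquad \Delta^0_\tau=(P^0_\tau)^T(\Pi-\Sigma^0)P^0_\tau .$$
Therefore
$$M^0:=(P^0_\tau)^T\tilde X+\Theta^0_\tau=(P^0_\tau)^T(\tilde X-\bar X_\tau)$$
is centered Gaussian, is independent of $\xi_{<\tau}$, and has covariance $\Delta^0_\tau+o_m(1)$.

Write $M^0=(\operatorname{Cov}M^0)^{1/2}\zeta$, where $\zeta$ is standard Gaussian and independent of $\xi_{<\tau}$. If the covariance is singular, the attacker completes $\zeta$ with private randomness. He now replaces his estimate $\tilde X$ by
$$\hat X_\tau=\tilde X+P_\tau\big(\Delta_\tau^{1/2}\zeta-P_\tau^T\tilde X-\Theta_\tau\big).$$
Since $P_\tau^TP_\tau=I$,
$$P_\tau^T\hat X_\tau+\Theta_\tau=\Delta_\tau^{1/2}\zeta. \tag{8}$$

By Lemma 4 and dominated convergence, $\Delta_\tau-\Delta^0_\tau=o_m(1)$, and $P_\tau^T\tilde X+\Theta_\tau-M^0$ is $o_m(1)$ in $L^2$. The matrix square root is uniformly continuous on bounded sets of positive semidefinite matrices. Hence $\mathbb E|\hat X_\tau-\tilde X|^2=o_m(1)$.

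Let $\mathsf L'$ be the model $\mathsf L$ with one change: given the attacker's information before $\tau$, the state $X_\tau$ is drawn from $\mathcal N(\hat X_\tau,\Sigma_\tau)$ instead of $\mathcal N(\tilde X,\tilde\Sigma)$. Both covariances are within $o_m(1)$ of $\Sigma^0\succ0$. By Pinsker's inequality, the laws of $(O,\xi,X_{\ge\tau})$ in $\mathsf L$ and $\mathsf L'$ are within $o_m(1)$ in TV.

*Step 3: Feedback that is exactly white.* From time $\tau$ on, the attacker runs the Kalman filter along $r$:
$$\hat X_{t+1}=A_t(\hat X_t+J_t)+B_tU_t ,$$
where $J_t$ is the measurement correction computed from $O_t$. In $\mathsf L'$, the vector $J_t$ is $\mathcal N(0,\Sigma_t-\Sigma_t^+)$ and is independent of his earlier information.

Set $M_t=P_t^T\hat X_t+\Theta_t$. The adjoint equation and (6) give
$$M_{t+1}=M_t+P_t^TJ_t+b_t\xi_t,$$
$$\Gamma^w_t-\Gamma^w_{t+1}=P_t^T(\Sigma_t-\Sigma_t^+)P_t,\qquad \Gamma^u_t-\Gamma^u_{t+1}=b_tb_t^T. \tag{9}$$
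Put $W_t=M_t+P_t^TJ_t$ and $\Omega_t=\Delta_{t+1}+b_tb_t^T$. With a fresh standard Gaussian vector $\omega_t$, the attacker chooses
$$\xi_t=-b_t^T\Omega_t^\dagger W_t+(I-b_t^T\Omega_t^\dagger b_t)^{1/2}\omega_t. \tag{10}$$
The square root exists because $\Omega_t\succeq b_tb_t^T$.

We claim that, in $\mathsf L'$, the vector $M_t$ is $\mathcal N(0,\Delta_t)$ and is independent of $\xi_{<t}$. At $t=\tau$ this is (8). Suppose it holds at $t$. By (9), $W_t$ is $\mathcal N(0,\Omega_t)$ and is independent of $\xi_{<t}$. The range of $b_t$ lies in that of $\Omega_t$, so (10) gives
$$\operatorname{Cov}\xi_t=I,\qquad \operatorname{Cov}(W_t,\xi_t)=-b_t.$$
Thus $M_{t+1}=W_t+b_t\xi_t$ is uncorrelated with $\xi_t$ and has covariance $\Omega_t-b_tb_t^T=\Delta_{t+1}$. The Gaussian pair $(M_{t+1},\xi_t)$ is independent of $\xi_{<t}$. This proves the claim, and shows that the entire sequence $\xi$ is white in $\mathsf L'$.

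*Step 4: The deviation is bounded.* In $\mathsf L'$ we have
$$P_t^TX_t=P_t^T(X_t-\hat X_t)+M_t-\Theta_t .$$
Consider the component associated with $p\in\mathcal P$. By (a), each of the first two terms has variance at most $\Gamma^u_t(p)$. By Lemma 4(i), both $\Gamma_t^u(p)$ and the variance of the third term are at most $\kappa|p_t|^2$.

Extend the dichotomy to $t\ge\tau$, with constants $\kappa_m$. The preceding bound controls the variance of $(I-E_t)X_t$. The component $E_tX_t$ solves an exponentially stable recursion driven by $U$ and $w$. Hence $\mathbb E|X_t|^2\le\kappa_m$ for all $t\ge\tau$.

All variables are Gaussian. By (4), a union bound, and Steps 1 and 2, the event
$$\mathcal G=\{|X_t|+|\xi_t|\le\kappa_m\sqrt\ell\ \text{ for all }|t|\le N\}$$
has probability $1-o_m(1)$ in $\mathsf L$, for a suitable $\kappa_m$.

*Step 5: Return to the nonlinear plant.* Apply the same policy to (2). We use Lemma 1, with $\mathbb P_1$ the law in $\mathsf L$, and stop when the bound defining $\mathcal G$ first fails.

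Until then, Taylor's theorem and Lemma 2(i) show that the conditional means of $X_{t+1}$, and of the noisy blocks of $O_t$, differ between the two models by at most
$$\kappa_m\sigma\ell+\kappa|r_t|\,(|X_t|+|U_t|)\,\mathbf 1\{t<\tau\}.$$
The initial means differ by $|r_{-N}|/\sigma$. Therefore
$$\chi\le\kappa_mN\sigma^2\ell^2+\kappa\sum_{t<\tau}|r_t|^2+|r_{-N}|^2/\sigma^2=o_m(1).$$

It follows that, for the nonlinear plant, $\mathcal G$ has probability $1-o_m(1)$ and $\xi$ is within $o_m(1)$ of white in TV. By Lemma 2(ii), $\mathrm{TV}(\mathbf Q_N,\mathbf P_N)=o_m(1)$. Now let $m=m(\sigma)\to\infty$ so slowly that these errors vanish and $\kappa_m\le\sqrt\ell$. Lemma 3 makes the attack strictly stealthy, and (b) follows. ∎

**Remark 1.** The feedback (10) cancels the disturbance in the unstable directions. The noise added to make $\xi_t$ white is itself cancelled at later steps. The surplus $\Delta_t$ is exactly the variance of $M_t$ left hidden from the record.

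### C. Necessity of the Steering Condition

In this subsection, $r$ is either a regular target or a constant solution whose matrix $A_t$ is invertible and has no eigenvalue of modulus one. In the latter case, $\Gamma^w_t(p)$ denotes the increasing limit obtained from $\Sigma^{(s)}_t$, and may be infinite.

Suppose (a) fails at $(t,p)$. Scale $p$ so that $\Gamma^u_t(p)<1<\Gamma^w_t(p)$. Put
$$q_0=\mathbb P\big(|\mathcal N(0,\Gamma^u_t(p))|\le1\big),\qquad q_1=\mathbb P\big(|\mathcal N(0,1)|\le1\big),$$
so that $q_0>q_1$. For a parameter $m$, define the statistic
$$T=\sum_{k=t}^{t+m-1}p_{k+1}^TB_k\sum_{i=t}^kK_{k-i}\xi_i .$$
For white $\xi$ it is centered Gaussian, and its variance tends to $\Gamma^u_t(p)$ as $m\to\infty$.

Fix $\kappa_0$ so large that a white sequence satisfies $\max_{|j|\le N}|\xi_j|\le\kappa_0\sqrt\ell$ with probability tending to one. For $\Lambda\ge1$, we use the following terms.

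- The record is *calm* if this bound holds and $|U_j|\le\Lambda(1+|j-t|)$ for all $|j|\le N$.
- The noise is *calm* if $|w_j|\le\Lambda(1+|j-t|)$ for all $|j|\le N$.

For white $\xi$, large $\Lambda$ and small $\sigma$, both events have probability close to one, uniformly in $t$. Let $\mathcal F_s$ be generated by the seed, $x_{\le s}$ and $o_{<s}$.

**Lemma 5.** Fix $\Lambda$ and $\eta>0$. For every large $m$ there are $\delta,\kappa_1>0$ with the following property. For small $\sigma$ and any attack, there is an event $H\in\mathcal F_{t+m}$ such that:

1. $\mathbb P(H\mid\mathcal F_{t-m})\le q_1+\eta$;
2. $H$ occurs whenever the record and the noise are calm, $|T|\le1$, and $|x_k-r_k|\le\delta$ for $t-m\le k\le t+m+\lceil\kappa_1\ell\rceil$.

For a constant $r$, with $p$ shifted in time, the constants are the same for all $t$ for which this interval lies in $[-N,N]$.

*Proof.* Put $s=t-m$, $s'=t+m$ and $n'=s'+\lceil\kappa_1\ell\rceil$. For a regular target, take $m\ge|t|$. Fix $\gamma>0$ with $(1+\gamma)^2<\Gamma^w_t(p)$.

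*Step 1: Successful states lie in a thin slab.* Call a point *admissible* if it is the value at time $s'$ of a sequence satisfying, on $[s',n']$,
$$|x_k-r_k|\le\delta,\qquad |x_{k+1}-f(x_k,0)|\le\kappa\Lambda\sigma(1+k-t).$$
The admissible points form a deterministic compact set. Under the conditions in item 2, the true state $x_{s'}$ is admissible, by Lemma 2(i).

Let $d_k$ be the difference of two such sequences. Then $d_{k+1}=A_kd_k+e_k$, where
$$|e_k|\le\kappa\delta|d_k|+\kappa\Lambda\sigma(1+k-t).$$
Variation of constants gives
$$d_k=\Phi(k,s')E_{s'}d_{s'}+\Phi(k,n')(I-E_{n'})d_{n'}+\sum_{j=s'}^{k-1}\Phi(k,j+1)E_{j+1}e_j-\sum_{j=k}^{n'-1}\Phi(k,j+1)(I-E_{j+1})e_j .$$

Fix $\mu\in(\lambda,1)$, and choose $\kappa_1$ so that $\mu^{\kappa_1\ell}\le\sigma$. In the norm $\|d\|=\max_k\mu^{k-s'}|d_k|$, we obtain
$$\|d\|\le\kappa\big(|d_{s'}|+\sigma+\|e\|\big),\qquad\|e\|\le\kappa\big(\delta\|d\|+\Lambda\sigma(1+m)\big).$$
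For small $\delta$, these imply $\|e\|\le\kappa(\delta|d_{s'}|+\Lambda\sigma(1+m))$. Now apply (1) between $s'$ and $n'$, using $|p_k|\le\kappa\lambda^{k-t}$. This yields
$$|p_{s'}^Td_{s'}|\le\kappa\lambda^m\big(\delta|d_{s'}|+\Lambda\sigma(1+m)\big). \tag{11}$$

Let $r'$ be the solution of $r'_{k+1}=f(r'_k,0)$ with $r'_s=x_s$. It is $\mathcal F_s$-measurable. Put $X'_k=(x_k-r'_k)/\sigma$. Under the conditions in item 2, and for small $\delta$, the Lipschitz property of $f$ gives $|X'_k|\le\Lambda_m$ on $[s,s']$. Here $\Lambda_m$ depends on $\Lambda$ and $m$, but not on $\delta$ or $\sigma$.

Take $m$ large and then $\delta$ small. By (11), the values of $p_{s'}^T(x-r'_{s'})/\sigma$, over admissible $x$ within $\Lambda_m\sigma$ of $r'_{s'}$, lie in an interval of length $\gamma$. Let $a$ be their infimum, or zero if there is no such $x$. It is $\mathcal F_s$-measurable.

Define $H$ as the event that:

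- $|x_s-r_s|\le\delta$;
- the bounds defining a calm record hold before time $s'$;
- $|X_k'|\le\Lambda_m$ on $[s,s']$;
- $|p_{s'}^TX'_{s'}-T-a|\le1+\gamma$.

Then item 2 holds.

*Step 2: The slab is hard to hit.* Condition on $\mathcal F_s$, with $|x_s-r_s|\le\delta$. Consider the linear model
$$X'_s=0,\qquad X'_{k+1}=A_kX'_k+B_kU_k+w_k .$$
In it, the same attack is fed the observations $g(r'_k)+\sigma O'_k$, where $O'_k$ is $G_kX'_k$ plus the observation noise.

While the second and third conditions defining $H$ hold, the normalized conditional means in this model and in the true one differ by at most $\kappa_m(\delta+\sigma\ell)$. Here $\kappa_m$ also depends on $\Lambda$. By Lemma 1, the two probabilities of $H$ differ by at most $\eta$ when $\delta$ and $\sigma$ are small.

In the linear model, (1) gives
$$p_{s'}^TX'_{s'}-T=p_t^TX'_t+\sum_{k=t}^{s'-1}p_{k+1}^Tw_k+(\text{a function of }\xi_{<t}).$$
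Condition further on $O'_s,\dots,O'_{t-1}$. This determines $\xi_{<t}$. The Kalman filter remains exact under arbitrary causal feedback, so the displayed variable is Gaussian with variance
$$p_t^T\Sigma_t^{(s)}p_t+\sum_{k=t+1}^{s'}p_k^TR_wp_k .$$
For large $m$, this exceeds $(1+\gamma)^2$. The variable therefore lies within $1+\gamma$ of $a$ with probability at most $q_1$. This proves item 1. ∎

*Proof of (7).* Put $\eta=(q_0-q_1)/10$, and choose $\Lambda$ and then $m$ large. For white $\xi$ and small $\sigma$, the record is calm and $|T|\le1$ with probability at least $q_0-2\eta$.

This event depends only on the record. By Lemma 2(ii), its probability under an $\epsilon$-stealthy attack is at least $q_0-3\eta-\epsilon$ for small $\sigma$. The noise is calm with probability at least $1-\eta$.

Let $\pi$ be the left side of (7). By (4), the interval in Lemma 5 lies in $[-N,N]$ for small $\sigma$. The lemma gives
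$$\pi+(q_0-4\eta-\epsilon)-1\le q_1+\eta.$$
Thus (7) holds with $c=(q_0-q_1)/2$. This completes the proof of Theorem 1. ∎

**Remark 2.** Better observations decrease $\Sigma_t$ and enlarge the set of enforceable regular targets. If a regular target converges to an attracting hyperbolic equilibrium, then $\mathcal P=\{0\}$ and (a) is vacuous. Such a target can be imposed with strict stealthiness using only the plant's own sensors.

## VI. Holding the Plant at an Equilibrium

Let $x_*=f(x_*,0)$. Suppose $A_*=\partial_xf(x_*,0)$ is invertible and has no eigenvalue of modulus one, and put $B_*=\partial_uf(x_*,0)$. For the constant solution $x_*$, condition (a) does not depend on $t$. A violation can therefore be tested repeatedly.

**Theorem 2.** Suppose Assumption 1 and (4) hold, and (a) fails for the constant solution $x_*$. For every $\eta>0$ there are $\delta,\kappa>0$ with the following property. For small $\sigma$, every $\epsilon$-stealthy attack, and every deterministic interval $I\subset[-N,N]$ of length at least $\kappa\ell$,
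$$\mathbb P\big(|x_t-x_*|\le\delta\ \text{ for all }t\in I\big)\le\epsilon+\eta .$$

*Proof.* Put $\eta_0=(q_0-q_1)/4$. Place $k$ consecutive windows of length $2m$ at the start of $I$. Let $T_i$ and $H_i$ be the associated statistics and events from Lemma 5, applied with $\eta_0$.

For white $\xi$ and large $m$, the $T_i$ are independent and $\mathbb P(|T_i|\le1)\ge q_0-\eta_0$. Under any attack, each $H_i$ has conditional probability at most $q_1+\eta_0$ given the earlier ones. By the Azuma–Hoeffding inequality, we may fix $k$, independently of $m$, so that each of the following has probability at most $\eta/4$:

- for white $\xi$, fewer than $k(q_0+q_1)/2$ indices satisfy $|T_i|\le1$;
- under the attack, at least $k(q_0+q_1)/2$ of the $H_i$ occur.

Next choose $\Lambda$ so that, for white $\xi$, the record and the noise are calm for all $k$ window centers with probability at least $1-\eta/4$. Then choose $m,\delta,\kappa_1$ by Lemma 5, and take $\kappa>\kappa_1$.

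If calmness holds and the plant stays within $\delta$ of $x_*$ on $I$, then $|T_i|\le1$ implies $H_i$. Transferring the combined event about the record from white $\xi$ to the attack costs at most $\epsilon+o(1)$, by Lemma 2(ii). Adding the errors proves the claim. ∎

### Relation to $H_\infty$ Control

Suppose the unstable eigenvalues $\mu_i$ of $A_*$ are simple, with left eigenvectors $\psi_i^*A_*=\mu_i\psi_i^*$. Suppose also that the limit $\Sigma_*$ of (6) at $x_*$ is finite. Let $K(z)=\sum_jK_jz^{-j}$.

The complexification of $\mathcal P$ is spanned by the solutions $p_k^*=\mu_i^{-k}\psi_i^*$. Summing geometric series shows that (a) is equivalent to
$$\left[\frac{\psi_i^*\big(B_*K(\mu_i)K(\mu_j)^*B_*^T-R_w\big)\psi_j}{\mu_i\bar\mu_j-1}-\psi_i^*\Sigma_*\psi_j\right]_{i,j}\succeq0. \tag{12}$$

In model I we have $\Sigma_*=R_w$. Then (12) is congruent to the Pick matrix of the interpolation problem
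$$\psi_i^*B_*K(\mu_i)F(\mu_i)=-\mu_i\psi_i^*R_w^{1/2}.$$
By the tangential Nevanlinna–Pick theorem [17], it holds exactly when this problem has a stable causal solution with $\|F\|_\infty\le1$. In other words, some strictly causal filter of gain at most one, from the whitened process noise to the residuals, must cancel every unstable mode.

## VII. Case Study: A Chaotic Plant

Consider
$$x_{t+1}=5x_t(1-x_t)+u_t+\sigma w_t,\qquad y_t=x_t-x_{\rm op}+\sigma v_t,$$
with $R_w=1$ and $R_v=\rho$. The unforced map has fixed points $0$ and $4/5$, with slopes $5$ and $-3$. Either can serve as the operating point $x_{\rm op}$, after a translation of coordinates. Let $a$ be the slope there.

The orbits that remain in $[0,1]$ satisfy $\sqrt5\le|A_t|\le5$. They realize every itinerary between the left and right halves of the interval. Those that leave from $x_{\rm op}$ are regular targets.

We use the minimum-variance controller of the linearized plant:
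$$u_t=-\frac{a\Pi}{\Pi+\rho}z_t,\qquad \Pi=\frac{a^2\Pi\rho}{\Pi+\rho}+1 .$$
For it, $K_j=0$ for $j\ge1$ and $K_0^2=(a^2-1)\Pi+1$. Condition (a) becomes
$$(a^2-1)\,\Pi\sum_{j\ge1}(A_tA_{t+1}\cdots A_{t+j-1})^{-2}\ \ge\ \Sigma_t\qquad\text{for all }t. \tag{13}$$
The sum is at least $1/24$, with equality at the fixed point $0$. There are three consequences.

1. **Operating point $4/5$, model I.** Here $\Sigma_t=1$. All these targets are enforceable if and only if $\Pi\ge3$, that is,
$$R_v/R_w\ge6/25.$$
At or above this ratio, a strictly stealthy attacker can dictate the itinerary after departure, over the whole horizon (4). Below it, Theorem 2 applies at the fixed point $0$.

2. **Operating point $4/5$, only the plant's sensor.** At the fixed point $0$ we have $\Sigma_*\ge\Pi$, while the left side of (13) is $\Pi/3$. Theorem 2 applies at $0$ for every $\rho$. Together with item 1, this shows that exact state knowledge can be indispensable.

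3. **Operating point $0$, only the plant's sensor.** Since $|A_t|\le a$, monotonicity of (6) gives $\Sigma_t\le\Pi$. The left side of (13) is at least $\Pi$. All these targets are enforceable for every $\rho$.

## VIII. Conclusion

For small nondegenerate Gaussian noise and fully compromised sensors, we characterized the regular targets that an undetected attacker can impose on a nonlinear plant. A target is enforceable exactly when, in every unstable direction and at every time, the randomness of the attack-free input covers the disturbance that the attacker cannot predict. The criterion depends on the controller only through the impulse response $(K_j)$, so it can be checked when the controller is designed.

We do not claim that the upper limit on the horizon in (4) is optimal. Trusted sensors, secret input randomization, and non-hyperbolic modes, such as the integrators of a drone model, are not covered.

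## Appendix

**Proof of Lemma 2.** (i) By (3) and (5), the pair $(\bar x_t,c_{t-1})$ obeys a $C^2$ recursion driven by $\sigma\xi_t$ and started at zero. Its Jacobian at the origin is the stable closed-loop matrix. In a norm in which this matrix is a contraction, induction bounds the pair by $\kappa\sigma\sqrt\ell$. Each Taylor remainder is then at most $\kappa\sigma^2\ell$. Summing the remainders against the powers of the stable matrix gives both claims.

(ii) Replace the plant and sensor by their linearizations, keeping the controller (3). Then (5) is the exact Kalman filter. Hence $\xi$ is white and $x_t-\bar x_t\sim\mathcal N(0,\sigma^2\Pi)$. By the proof of (i) and a union bound, with probability tending to one, $|x_t|+|u_t|+\sigma|\xi_t|\le\kappa\sigma\sqrt\ell$ for all $|t|\le N$.

Until this bound fails, the conditional means of $x_{t+1}/\sigma$ and $y_t/\sigma$ differ from those for (2) by at most $\kappa\sigma\ell$. Lemma 1 applies with $\chi\le\kappa N\sigma^2\ell^2\to0$. ∎

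**Proof of Lemma 4.** Exponential convergence of $r_t$ follows from the unstable manifold theorem. Since $A_t\to A$ as $t\to-\infty$, the roughness theorem for dichotomies [19] gives a dichotomy on $\mathbb Z_{\le0}$. Its projections converge to the stable spectral projection of $A$.

Accordingly, each adjoint solution splits as $p=p'+p''$, where for $t\le k\le0$,
$$|p'_k|\le\kappa\lambda^{k-t}|p'_t|,\qquad |p''_t|\le\kappa\lambda^{-t}|p_0|,\qquad |p'_t|\le\kappa|p_t|.$$
Moreover, $p'_t$ approaches the unstable subspace of $A^T$ in angle as $t\to-\infty$.

By transversality, the map $p\mapsto p'$ is injective on the finite-dimensional space $\mathcal P$. Thus $|p_0|\le\kappa|p'_0|$ on $\mathcal P$, and so $|p''_t|\le\kappa\lambda^{-2t}|p'_t|$ for $t\le0$. This gives (i) for $t\le k\le0$. The dichotomy on $\mathbb Z_{\ge0}$ gives the remaining cases.

For (ii), let $P^0_{-m}$ be the image of $P_{-m}$ under the unstable spectral projection of $A^T$. By the preceding paragraph, $P_{-m}-P^0_{-m}\to0$. Since $A$ is invertible and $A_t\to A$, also $P_{-m+j}-P^0_{-m+j}\to0$ for every fixed $j$. Both terms are bounded by $\kappa\lambda^j$, so dominated convergence gives (ii).

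Claim (iii) is trivial in model I. In model II, the pair $(A,Dg(0))$ is detectable. Its steady-state filter gain remains uniformly stabilizing for $(A_t,G_t)$ for all $t$ below some $\bar t$. Hence $\Sigma^{(s)}_t\preceq\kappa I$ for $s\le t\le\bar t$, and every $\Sigma_t$ is finite.

The constant-coefficient Riccati iteration converges to $\Sigma^0$ from every positive semidefinite initial value [20]. By monotonicity, the convergence is uniform on $\{0\preceq\Sigma\preceq\kappa I\}$. Compare $k$ steps of (6), ending at time $t$, with $k$ steps of this iteration. Letting first $t\to-\infty$ and then $k\to\infty$ gives $\Sigma_t\to\Sigma^0$. ∎
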